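# The Memory–Accuracy Trade-off in Distributed Estimation with Binary Measurements and Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive algorithms for networks of binary sensors reach mean-square error $O(1/k)$ after $k$ steps with a fixed number of stored variables, provided the noise distribution is known. This paper determines how much memory is needed when it is not. Each of $m$ sensors has $M$ bits of memory and observes a unit-norm parameter through a fixed threshold. Its regressors are i.i.d. with an unknown density, bounded above and below on a ball. Its noises are i.i.d. and independent of the regressors, and their unknown distribution function has Hölder smoothness $\beta\ge1$ and slope bounded above and below. Sensors are independent. For large $k$, $m\le k^{1/20}$ and $M$ at least of order $\log k$, the minimax mean-square error is, up to logarithmic factors,
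$$\frac1{mk}+(mkM)^{-2\beta/(2\beta+1)}.$$
The lower bound holds even with unlimited communication. The upper bound needs only noisy one-bit links over Markovian switching digraphs with a known, strongly connected union. Thus the parametric rate takes about $(mk)^{1/(2\beta)}$ bits per sensor. If the sensors share one threshold and one noise distribution, the memory term becomes $(m^2kM)^{-2\beta/(2\beta+1)}$. This term is sharp up to logarithms when it is at least $m/k$, and the gain from cooperation is then superlinear in $m$.

## 1 Introduction

### 1.1 Background and Motivations

A low-cost sensor measures coarsely, communicates little and stores little. Wang, Guo, Zhao and Zhang (2024) showed that these three limits are compatible with the parametric rate. In their algorithm every measurement and every message is one bit, the links switch according to a Markov chain, and each sensor keeps a fixed number of variables. The mean-square error is $O(1/k)$.

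Their recursion evaluates the noise distribution function at every step, so every sensor must be calibrated. This is a strong requirement for cheap devices. It also appears dispensable: when all data are kept, the direction of the parameter can be estimated at the same rate without knowing the noise distribution.

It is therefore natural to look for a small recursion that needs no calibration and keeps the rate $1/k$. This paper shows that none exists when the regressor density is also unknown and only bounded above and below. It determines the memory required and how much the network can compensate for a shortage.

### 1.2 Related literature

**Known noise distribution.** Identification with binary sensors goes back to Wang, Zhang and Yin (2003), and a recursive projection algorithm was given by Guo and Zhao (2013). Distributed versions cover one-bit communication (Wang et al., 2024) and tampered measurements (Guo and Zhang, 2026). For unquantized measurements, Ke et al. (2024) trade convergence rate against communication rate.

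**Unknown noise distribution.** Wang, Yin and Zhang (2006) identify the plant and the noise distribution using designed inputs. In econometrics, the estimators of Han (1987), analyzed by Sherman (1993), and of Klein and Spady (1993) attain the parametric rate under smoothness conditions. They use the whole sample. For FIR systems with nonstationary noise and a conditional median assumption, a recent preprint (arXiv:2612.39257) obtains the recursive rate $O(k^{-2/3})$.

**Limited memory.** Memory lower bounds are known for sparse regression (Steinhardt and Duchi, 2015), parity learning (Raz, 2016), linear regression (Sharan et al., 2019) and distribution testing (Diakonikolas et al., 2019). There the difficulty comes from a large dimension or alphabet. Here the parameter may lie on a circle, and the difficulty comes from the unknown distributions. We know of no earlier matching memory bounds for a semiparametric estimation problem.

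### 1.3 Main contribution

- **Problem aspect.** The minimax error is studied as a function of time, network size and memory. The lower bound covers all algorithms, with arbitrary computation and communication. It already holds for i.i.d. data that satisfy the excitation and density conditions of Wang et al. (2024).

- **Algorithm aspect.** A matching–fusion algorithm cancels the unknown distribution by differencing measurements with nearly equal predicted outputs. It uses one-bit links whose noise distributions are also unknown.

- **Result aspect.** Under Assumptions 1–4 below, for large $k$, $m\le k^{1/20}$ and $M\gtrsim\log k$, the two bounds agree up to logarithms when the sensors have separate noise distributions. If the noise density is only bounded above and below, polylogarithmic memory gives the exponent $2/3$, and the exponent $1$ requires about $\sqrt k$ bits for fixed $m$. For a common noise distribution, the bounds agree in the memory-limited range. The obstruction also holds for a single fixed system, along a subsequence of times.

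Several ingredients have precedents. Correlated perturbations of two nuisance functions are used by Robins et al. (2009). The Fisher information of compressed data is bounded by Barnes et al. (2020), and two-party correlation estimation is treated by Hadar et al. (2019). Our decomposition of time is inspired by the information-transfer tree of Pătraşcu and Demaine (2006). Differencing out a nuisance function follows Yatchew (1997). The main new tool is Lemma 4.1.

Section 2 formulates the problem and Section 3 gives the algorithm. The results are stated in Section 4, proved in Section 5 and illustrated in Section 6. Section 7 concludes.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$, $n\ge2$. The $\mathbf e_b$ are standard basis vectors, and $\Pi_\Omega$ is the projection onto a convex set $\Omega$. A fair sign is uniform on $\{-1,1\}$. Unless stated otherwise, the positive constants $c,C$ depend only on the *class constants* $n,\beta,L,\Lambda,\underline f,\bar f$ of Assumptions 2–3, and may change from line to line.

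## 2 Problem formulation

### 2.1 Graph Preliminaries

The sensors form the set $\mathcal V=\{1,\dots,m\}$. The digraph $\mathcal G_t=(\mathcal V,\mathcal E_t)$ at time $t$ is determined by the state of a finite homogeneous Markov chain. The union $\mathcal G_{\mathcal C}$ of the possible digraphs is known. A receiver observes whether a link is present, but the sender need not.

### 2.2 System Description

At time $t$, sensor $i$ observes a regressor $\phi_{t,i}\in\mathbb R^n$ and the bit
$$s_{t,i}=I_{\{\phi_{t,i}^T\theta+d_{t,i}\le C_i\}}.\tag{1}$$
The scale of $\theta$ can be absorbed into an unknown noise distribution, so we normalize $\|\theta\|=1$. If $(j,i)\in\mathcal E_t$ and sensor $j$ applies an input $Q_{t,ij}\in[-1,1]$, then sensor $i$ receives
$$z_{t,ij}=I_{\{Q_{t,ij}+\omega_{t,ij}\le C_{ij}\}}.\tag{2}$$

Each sensor retains at most $M\ge1$ bits between steps. For the lower bounds we allow a larger class. An *$M$-bit algorithm* has a network state $S_t\in\{0,1\}^{mM}$ with
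$$S_t=\Psi_t\big(S_{t-1},(\phi_{t,i},s_{t,i})_{i\le m},U\big),\qquad S_0=0.\tag{3}$$
The maps $\Psi_t$ are arbitrary measurable maps and may depend on the horizon $k$. The random element $U$ has a fixed law and is independent of the measurement data. It can include link states, channel noises and shared randomness. The estimates $\theta_{k,i}\in\mathbb B$ are functions of $(S_k,U)$.

Model (3) covers (2), and it also covers exact instantaneous communication. A recursion with a fixed number of variables, each stored with $O(\log k)$ digits, has $M=O(\log k)$.

### 2.3 Assumptions

**Assumption 1.** $\mathcal G_{\mathcal C}$ is strongly connected. There are $h\ge1$ and $\underline p>0$ such that, from every state of the chain, each edge of $\mathcal G_{\mathcal C}$ appears within the next $h$ steps with probability at least $\underline p$.

Such $h$ and $\underline p$ exist for every irreducible chain. Balance is not required.

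**Assumption 2.** The regressors of sensor $i$ are i.i.d. on $\mathbb B$. Their density $\mu_i$ relative to the uniform distribution is unknown and satisfies $\Lambda^{-1}\le\mu_i\le\Lambda$, where $\Lambda>1$.

**Assumption 3.** All regressors and measurement noises are mutually independent. The noises of sensor $i$ have an unknown distribution function $F_i$. The function
$$H_i(\tau)=1-F_i(C_i-\tau),\qquad|\tau|\le1,$$
has all difference quotients in $[\underline f,\bar f]$, where $0<\underline f<\min\{\bar f,1/2\}$. Let $\beta\ge1$, $L>0$ and $\ell=\lceil\beta\rceil-1$. If $\beta>1$, then also $|H_i^{(\ell)}(\tau)-H_i^{(\ell)}(\tau')|\le L|\tau-\tau'|^{\beta-\ell}$.

Thus $\mathbb P(s_{t,i}=0\mid\phi_{t,i})=H_i(\phi_{t,i}^T\theta)$. The case $\beta=1$ is the density condition of Wang et al. (2024).

**Assumption 4.** For each link, the noises $\omega_{t,ij}$ are i.i.d. with an unknown distribution function $G_{ij}$, and $G_{ij}(C_{ij}+1)-G_{ij}(C_{ij}-1)\ge\underline g>0$. The chain, the channel noises and the measurement data are independent.

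Let $\mathcal P_1$ be the class of systems $(\theta,(\mu_i,H_i)_{i\le m})$ satisfying Assumptions 2–3. Let $\mathcal P_2\subset\mathcal P_1$ be the subclass with $H_1=\dots=H_m$, which describes identical devices. The goal is to find the smallest worst-case mean-square error over $\mathcal P_\nu$, $\nu\in\{1,2\}$.

## 3 Algorithm Design

Suppose several regressors have nearly the same projection on the current estimate. A suitable difference of their measurements then cancels $H_i$ and leaves a signal proportional to the estimation error. The cost is memory, because a measurement must be stored until matching ones arrive. The algorithm therefore monitors only as many narrow intervals of projections as it can afford.

The constants $\alpha,\delta,\gamma,c_1,C_0$ depend only on the class constants and are fixed in Section 5. Put $D=1$ for $\nu=1$ and $D=\lceil C_0m^2\ln^3k\rceil$ for $\nu=2$. Define
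$$B=\Big\lfloor\frac M{C_0\ln k}\Big\rfloor,\qquad w=\max\Big\{(m^\nu kB)^{-\frac1{2\beta+1}},\Big(\frac D{mk}\Big)^{\frac1{2\beta}}\Big\},\qquad B'=\min\{m^{\nu-1}B,\lfloor1/w\rfloor\},\tag{4}$$
$$J=\lceil2c_1^{-1}\ln k\rceil,\qquad\lambda=e^{-c_1/8},\qquad k_j=\lfloor(1-\lambda)\lambda^{J-j}k/2\rfloor.$$

Choose $B'$ disjoint *monitored intervals* of length $w$ in $[-1/2,1/2]$. For $\nu=1$, each sensor has a private buffer for every interval. For $\nu=2$, each interval has one shared buffer, and each sensor hosts at most $B$ buffers.

---

**Algorithm 1** (Matching–fusion algorithm)

1. **Communication rule.** Let $R=\lceil\ln^2k\rceil$. To send $\sigma\in\{-1,1\}$, apply the input $-\sigma$ for $R$ steps and then $\sigma$ for $R$ steps. The receiver decides $+1$ if the fraction of ones among the received bits is larger in the first half. Messages use one link at a time, on a fixed schedule, along an in-tree and an out-tree of $\mathcal G_{\mathcal C}$ rooted at sensor 1.

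2. **Initialization.** Partition $\mathbb B$ into finitely many sets of positive volume and diameter at most $\delta$, each with a nonzero representative point. Over $\lfloor k/4\rfloor$ steps, sensor 1 finds the set with the largest relative frequency of $s=0$. It broadcasts the index of that set. With $u$ the normalized representative, put
$$v_0=u,\qquad\Omega=\{v:u^Tv=1,\ \|v-u\|\le\alpha\}.$$

3. **Matching** (stage $j=1,\dots,J$). Empty all buffers and run $\lfloor k_j/D\rfloor$ rounds of $D$ steps. In each round, each sensor captures its first sample, if any, whose projection $\tau=v_{j-1}^T\phi$ lies in a monitored interval. The sample enters the buffer of that interval. For $\nu=2$, it gets there by broadcast during the next round.

   When a buffer holds $\ell+2$ samples $(\tau_l,\phi_l,s_l)$, they form a *group*. Choose a unit vector $(c_l)$, as a function of the $\tau_l$, with $\sum_lc_l\tau_l^r=0$ for $r=0,\dots,\ell$. Compute
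$$X=\sum_lc_l\phi_l,\qquad Y=\sum_lc_l(1-s_l).$$
Add $XY$ to a local sum, count the group and empty the buffer.

4. **Fusion** (end of stage $j$). Add the sums and counts along the in-tree. With $N_j$ the total count, sensor 1 broadcasts
$$v_j=\Pi_\Omega\Big\{v_{j-1}+\frac\gamma{\max\{N_j,1\}}\sum_{\text{groups}}XY\Big\}.\tag{5}$$

The final estimate at every sensor is $\theta_{k,i}=v_J/\|v_J\|$.

---

**Remark 3.1.** Stored reals are rounded to multiples of $k^{-2}$, and the $c_l$ are computed from the rounded $\tau_l$. The vector $v_j-u$ is stored in an orthonormal basis of $u^\perp$ and rounded toward zero, so $v_j\in\Omega$. For $m\le k$, each buffer takes $O(\ln k)$ bits, as do all other variables of a sensor together. Broadcasting $m$ samples takes at most $2m^2$ hops of $O(\ln^3k)$ steps. For large enough $C_0$ and $M\ge C_0\ln k$, the algorithm therefore uses at most $M$ bits per sensor, and for $\nu=2$ the broadcasts fit in one round.

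## 4 Main results

### 4.1 Notation

Put
$$\varrho=\frac{2\beta}{2\beta+1}.$$

The lower bound uses the following auxiliary problem. A *labelled stream* has a set $\mathcal B$ of $K$ labels and distributions $\pi_1,\dots,\pi_m$ on $\mathcal B$ with $\sum_i\pi_i(b)\le q$ for all $b$. It is built from these mutually independent variables:

- hidden fair signs $\chi_b$, $b\in\mathcal B$;
- labels $a_{t,i}$ and $b_{t,i}$ with law $\pi_i$;
- fair signs $\xi_{t,i}$ and arbitrary auxiliary variables $U_t$.

At step $t$, a machine reads $(a_{t,i},\chi_{a_{t,i}})_{i\le m}$, $(b_{t,i},\xi_{t,i})_{i\le m}$ and $U_t$, and updates its state $S_t$. Its initial state is fixed. Define
$$T=\sum_{t\le k}\sum_{i\le m}\chi_{b_{t,i}}\xi_{t,i}.$$
The two factors of a typical term of $T$ appear in the stream at different times.

For Algorithm 1, put $\vartheta=\theta/(u^T\theta)$. Let $\mathcal T_j$ be generated by the data preceding stage $j$ and all projections $v_{j-1}^T\phi_{t,i}$ in that stage.

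### 4.2 Convergence properties

Although $\mathbb ET^2=mk$, a small machine can predict very little of $T$.

**Lemma 4.1.** If the machine has at most $2^{M'}$ states, where $M'\ge m$, then for an absolute constant $C$,
$$\|\mathbb E[T\mid S_k]\|_2^2\le C(kq+1)M'\ln^2(2K).$$

The next lemma shows that every group points toward the parameter, up to a small bias.

**Lemma 4.2.** Consider Algorithm 1 with error-free messages on a system in $\mathcal P_\nu$, with $m\le k^{1/20}$ and $M\ge C_0\ln k$. If $\alpha$ is small enough and $k$ is large enough, then on $\{\vartheta\in\Omega\}$ every group of stage $j$ satisfies
$$e^T\mathbb E[XY\mid\mathcal T_j]\ge c\|e\|^2-Cw^{2\beta},\qquad\|\mathbb E[XY\mid\mathcal T_j]\|\le C(\|e\|+w^\beta),$$
where $e=\vartheta-v_{j-1}$.

These lemmas lead to the two main theorems.

**Theorem 4.1 (Lower bound).** Let $k\ge3$, $m\le k$ and $\nu\in\{1,2\}$. For every $M$-bit algorithm and every sensor $i$,
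$$\sup_{\mathcal P_\nu}\mathbb E\|\theta_{k,i}-\theta\|^2\ge c\left[\frac1{mk}+\big(m^\nu kM\ln^2k\big)^{-\varrho}\right].$$

**Theorem 4.2 (Upper bound).** Under Assumptions 1–4, there is $k_0$, depending only on the class constants and $h,\underline p,\underline g$, with the following property. If $k\ge k_0$, $m\le k^{1/20}$ and $M\ge C_0\ln k$, then Algorithm 1 with the corresponding $\nu$ satisfies, at every sensor,
$$\sup_{\mathcal P_1}\mathbb E\|\theta_{k,i}-\theta\|^2\le C\left[\frac1{mk}+\Big(\frac{mkM}{\ln k}\Big)^{-\varrho}\right],$$
$$\sup_{\mathcal P_2}\mathbb E\|\theta_{k,i}-\theta\|^2\le C\left[\frac{m\ln^3k}k+\Big(\frac{m^2kM}{\ln k}\Big)^{-\varrho}\right].$$

**Remark 4.1.** Over $\mathcal P_1$ the bounds differ by a factor $O(\ln^3k)$. Error $O(1/(mk))$ requires $M\gtrsim(mk)^{1/(2\beta)}/\ln^2k$, and it is attained when $M\gtrsim(mk)^{1/(2\beta)}\ln k$. With less memory, the error follows the nonparametric rate for a $\beta$-smooth function, with the sample size multiplied by $M$.

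**Remark 4.2.** Over $\mathcal P_2$ the bounds agree up to logarithms when $(m^2kM)^\varrho\le k/m$. In this range, $m$ identical sensors reduce the error by about $m^{2\varrho}\ge m^{4/3}$, because they pool both samples and buffers. With separate noise distributions the gain in this range is only about $m^\varrho$, whatever the communication.

Convergence rates in identification are usually stated for each fixed system. The obstruction remains in that formulation.

**Theorem 4.3.** Fix $m$ and a sensor $i$. For each $k$, let $\theta_{k,i}$ come from an $M_k$-bit algorithm. Then there is a system in $\mathcal P_2$, independent of $k$, such that
$$\limsup_{k\to\infty}\,(kM_k\ln^3k)^\varrho\,\mathbb E\|\theta_{k,i}-\theta\|^2=\infty.$$

In particular, for any $a>\varrho$, no algorithm with polylogarithmic memory has error $O(k^{-a})$ on every system in $\mathcal P_2$, even with system-dependent constants.

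## 5 Proofs of the main results

We begin with three elementary lemmas. The first two are standard; compare Barnes et al. (2020) and Hsu et al. (2012).

**Lemma 5.1.** Suppose $\mathbb Ee^{x^TW}\le e^{\varsigma\|x\|^2/2}$ for all $x$, and $S$ takes at most $2^{M'}$ values. Then $\|\mathbb E[W\mid S]\|_2^2\le2\varsigma M'$.

*Proof.* Put $W_\sigma=\mathbb E[W\mid S=\sigma]$. Jensen's inequality gives $\mathbb P(S=\sigma)e^{x^TW_\sigma}\le e^{\varsigma\|x\|^2/2}$. Taking $x=W_\sigma/\varsigma$ yields $\|W_\sigma\|^2\le-2\varsigma\ln\mathbb P(S=\sigma)$. Average over $\sigma$ and bound the entropy by $M'$. ∎

**Lemma 5.2.** If $\chi$ is a vector of independent fair signs and $0\preceq\Xi\preceq pI$, then
$$\mathbb E\exp\big(\chi^T\Xi\chi/(4p)\big)\le\exp\big(\operatorname{tr}\Xi/(2p)\big).$$

*Proof.* For an independent standard Gaussian vector $g$, the left side equals
$$\mathbb E\exp\big(g^T\Xi^{1/2}\chi/\sqrt{2p}\big)\le\mathbb E\exp\big(g^T\Xi g/(4p)\big)=\det\big(I-\Xi/(2p)\big)^{-1/2}.$$
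Now use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎

**Lemma 5.3.** Under Assumptions 1 and 4, a bit independent of the chain and channel noises is decoded wrongly with probability at most $C'e^{-c'R}$, where $c',C'$ depend only on $h,\underline p,\underline g$.

*Proof.* In each half, the number of received bits stochastically dominates a binomial variable with parameters $\lfloor R/h\rfloor$ and $\underline p$. Given the chain, these bits are independent. Their means are $G_{ij}(C_{ij}+\sigma)$ in the first half and $G_{ij}(C_{ij}-\sigma)$ in the second. Apply Hoeffding's inequality to the counts and then to the two fractions. ∎

### 5.1 Proof of Lemma 4.1

If $q\ge1$, the claim follows from $\mathbb ET^2=mk$. Let $q<1$, $j_0=\lceil\log_2(1/q)\rceil$ and $p_j=2^jq$. Then $1\le p_{j_0}<2$. Also $j_0\le1+\log_2K$, since $Kq\ge m$.

Append steps that leave the state unchanged until the horizon $k'$ is a multiple of $2^{j_0}$. This does not change $\mathbb E[T\mid S_k]$, and $k'q\le kq+2$.

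**Step 1: decomposition by time scale.** At level $j\in\{0,\dots,j_0\}$, divide time into consecutive intervals of length $2^j$. For such an interval $I$, let $A(I)=\{a_{t,i}:t\in I,\ i\le m\}$. If $j<j_0$, let $I'$ be the other half of the level-$(j+1)$ interval containing $I$, and put $A^*(I)=A(I')\setminus A(I)$. If $j=j_0$, put $A^*(I)=\mathcal B\setminus A(I)$.

For each $t$, the set $A(\{t\})$ and the sets $A^*(I)$ with $I\ni t$ partition $\mathcal B$. Hence
$$T=T_*+\sum_{j=0}^{j_0}\ \sum_{I\text{ of level }j}\zeta_I^TW_I,\qquad\zeta_I=\sum_{b\in A^*(I)}\chi_b\mathbf e_b,\qquad W_I=\sum_{t\in I,\,i\le m}\xi_{t,i}\mathbf e_{b_{t,i}},\tag{6}$$
where $T_*$ collects the terms with $b_{t,i}\in A(\{t\})$. These terms are orthogonal, so
$$\mathbb ET_*^2\le k'\sum_{i,i'}\sum_b\pi_i(b)\pi_{i'}(b)\le k'mq.\tag{7}$$

**Step 2: conditioning on the endpoint states.** Fix a level $j$ and write $p=p_j$. Let $\mathcal H$ be generated by $\chi$ and all labels $a_{t,i}$. For an interval $I$, put
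$$\mathsf D_I=(a_{t,i},\chi_{a_{t,i}})_{t\in I,\,i\le m},\qquad\mathsf E_I=(b_{t,i},\xi_{t,i},U_t)_{t\in I,\,i\le m}.$$
The states before and after $I$ satisfy $S_I^+=\Psi_I(S_I^-,\mathsf D_I,\mathsf E_I)$ for some map $\Psi_I$. The $\mathsf E_I$ of one level are independent of each other and of $\mathcal H$. For fixed $\sigma,\mathsf D,\sigma'$, define
$$\overline W_I(\sigma,\mathsf D,\sigma')=\mathbb E\big[W_I\mid\Psi_I(\sigma,\mathsf D,\mathsf E_I)=\sigma'\big].$$

Given $\mathcal H$, prescribing all endpoint states of level $j$ imposes a separate condition on each $\mathsf E_I$. The conditional expectation of $\zeta_I^TW_I$ given $\mathcal H$ and these states is therefore
$$\overline T_I=\zeta_I^T\overline W_I(S_I^-,\mathsf D_I,S_I^+).$$
Given $\mathcal H$ and the states up to the start of $I$, the mean of $\overline T_I$ is $\zeta_I^T\mathbb EW_I=0$. Thus the $\overline T_I$ of one level are orthogonal. The final state is an endpoint state, so Jensen's inequality gives
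$$\Big\|\mathbb E\Big[\sum_I\zeta_I^TW_I\Bigm|S_k\Big]\Big\|_2^2\le\sum_I\mathbb E\overline T_I^2.\tag{8}$$

**Step 3: the memory constraint at the end of $I$.** For fixed $\sigma$ and $\mathsf D$, let $\Xi(\sigma,\mathsf D)$ be the second-moment matrix of $\mathbb E[W_I\mid\Psi_I(\sigma,\mathsf D,\mathsf E_I)]$. Then
$$\mathbb E\overline T_I^2=\mathbb E\big[\zeta_I^T\Xi(S_I^-,\mathsf D_I)\zeta_I\big],\qquad\Xi(\sigma,\mathsf D)\preceq\mathbb EW_IW_I^T\preceq pI.\tag{9}$$

Let $n_b$ count the labels $b_{t,i}$ in $I$ that equal $b$. It is a sum of independent indicators with total mean at most $p$. Hence $\mathbb E(1+1/p)^{n_b}\le e$, and
$$\mathbb E\max_bn_b\le\frac{1+\ln K}{\ln(1+1/p)}\le\frac{4(1+\ln K)}{j_0-j+1}.$$
The last inequality uses $1/p>2^{j_0-j-1}$. Given these labels, $W_I$ satisfies the hypothesis of Lemma 5.1 with $\varsigma=\max_bn_b$. Conditioning additionally on the labels can only increase the second moment of a conditional mean. Therefore
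$$\operatorname{tr}\Xi(\sigma,\mathsf D)\le\Theta_j:=\frac{8M'(1+\ln K)}{j_0-j+1}.\tag{10}$$

**Step 4: the memory constraint at the start of $I$.** Condition on $\mathsf D_I$, fix a value $\sigma$, and write $\Xi=\Xi(\sigma,\mathsf D_I)$. The signs outside $A(I)$ remain independent and fair. The labels in $I'$ remain independent of these signs and keep their original laws.

For $j<j_0$, apply Lemma 5.2 to the principal submatrix indexed by $A^*(I)$. Using $e^x\le1+2x$ on $[0,1/2]$,
$$\mathbb E\big[e^{\zeta_I^T\Xi\zeta_I/(4p)}\bigm|\mathsf D_I\big]\le\prod_{t\in I',\,i\le m}\ \sum_a\pi_i(a)e^{\Xi_{aa}/(2p)}\le\exp\Big(\frac{2^jq}p\operatorname{tr}\Xi\Big)\le e^{\Theta_j}.$$
For $j=j_0$, the same final bound follows directly from Lemma 5.2, since $p\ge1$.

The state $S_I^-$ may depend on $\zeta_I$, but it has at most $2^{M'}$ values. Summing the exponential bound over $\sigma$ and applying Jensen's inequality in (9) gives
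$$\mathbb E\overline T_I^2\le\mathbb E\max_\sigma\zeta_I^T\Xi(\sigma,\mathsf D_I)\zeta_I\le4p(M'+\Theta_j)\le\frac{CpM'\ln(2K)}{j_0-j+1}.\tag{11}$$

**Step 5: summation.** Level $j$ has $k'/2^j$ intervals. By (6)–(8) and (11),
$$\|\mathbb E[T\mid S_k]\|_2\le\sqrt{k'mq}+C\sqrt{k'qM'\ln(2K)}\sum_{j=0}^{j_0}(j_0-j+1)^{-1/2}\le C\sqrt{k'qM'}\,\ln(2K).$$
Since $k'q\le kq+2$, the lemma follows. ∎

### 5.2 Proof of Lemma 4.2

For large $k$, (4) gives
$$(mk)^{-1}\le w^{2\beta}\le k^{-2/3}.\tag{12}$$
Rounding errors are $O(k^{-2})=O(w^\beta)$ and are absorbed in the remainders below.

Take $\alpha\le1/2$, so that $1\le\|v\|\le2$ on $\Omega$, and write $v=v_{j-1}$. All samples in a group have the same function $H$. Put $\bar H(\tau)=H(\tau/\|\vartheta\|)$. The groups and their weights are $\mathcal T_j$-measurable. Given $\mathcal T_j$, the samples are independent and
$$\mathbb E[1-s_l\mid\phi_l,\mathcal T_j]=\bar H(\tau_l+e^T\phi_l).$$

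Given $\tau_l\in[-1/2,1/2]$, the regressor lies in an $(n-1)$-dimensional ball of squared radius at least $3/4$. Its density there is at least $\Lambda^{-2}$ times the uniform one. Since $e\perp u$, we have $|e^Tv|\le\alpha\|e\|$. The component of $e$ parallel to this ball therefore has squared norm at least $\frac34\|e\|^2$. It follows that
$$\mathbb E[(e^TX)^2\mid\mathcal T_j]\ge\sum_lc_l^2\operatorname{Var}(e^T\phi_l\mid\mathcal T_j)\ge\frac{9\|e\|^2}{16\Lambda^2(n+1)}.\tag{13}$$

We claim that
$$\sum_lc_l\bar H(\tau_l+e^T\phi_l)=f^*e^TX+\Delta,\qquad f^*\in[\underline f/2,\bar f],\quad|\Delta|\le Cw^\beta+\eta\|e\|,\tag{14}$$
where $\eta$ can be made arbitrarily small by taking $\alpha$ small and $k$ large.

For $\beta=1$, the weights are $\pm(1,-1)/\sqrt2$. Take $f^*$ to be the difference quotient of $\bar H$ between the two arguments, or $\underline f$ if they coincide. Then (14) holds with $\eta=0$.

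For $\beta>1$, the weights annihilate the Taylor polynomial of degree $\ell$, so $\sum_lc_l\bar H(\tau_l)=O(w^\beta)$. The derivative $\bar H'$ is Hölder of order $\beta'=\min\{\beta-1,1\}$ with constant $C$. For $\beta>2$, this uses the standard bound on intermediate derivatives of a bounded Hölder function. By the mean value theorem,
$$\bar H(\tau_l+e^T\phi_l)-\bar H(\tau_l)=\bar H'(\tau_1)e^T\phi_l+O\big(\|e\|(w+\|e\|)^{\beta'}\big).$$
This gives (14) with $f^*=\bar H'(\tau_1)$ and $\eta=C(w+2\alpha)^{\beta'}$.

Since $\|X\|\le\sqrt{\ell+2}$, (14) gives the second assertion. Together with (13), it gives
$$e^T\mathbb E[XY\mid\mathcal T_j]\ge c\|e\|^2-C\|e\|(w^\beta+\eta\|e\|).$$
The first assertion follows by taking $\eta$ small and applying Young's inequality. ∎

### 5.3 Proof of Theorem 4.1

Call a system *homogeneous* if all sensors have the same $(\mu,H)$. Call a homogeneous system $(\theta_0,\mu_0,H_0)$ *regular* if $\mu_0$ and $H_0$ are polynomials, the bounds in Assumptions 2–3 hold with positive margins, and $0<H_0<1$ on $[-1,1]$. An example is the *reference system*
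$$\mu_0\equiv1,\qquad H_0(\tau)=\tfrac12+f_0\tau,\qquad\underline f<f_0<\min\{\bar f,\tfrac12\}.$$

We perturb an arbitrary regular system with a sufficiently small fixed amplitude $\kappa\le1/4$. In this subsection, constants may also depend on that system and on $\kappa$. The reference system suffices for Theorem 4.1, and the general case is used for Theorem 4.3. Rotate so that $\theta_0=\mathbf e_1$, and redefine
$$w=\max\big\{(mk)^{-1/(2\beta)},(m^\nu kM\ln^2k)^{-1/(2\beta+1)}\big\}\in[1/k,1).$$

**Step 1: the perturbed systems.** For $x$ with density $\mu_0$, let $\rho(\tau)=\mathbb E[x_2\mid x_1=\tau]$ and $\tilde x=x_2-\rho(x_1)$. The average of a polynomial over the slice $\{x_1=\tau\}$ of $\mathbb B$ is a polynomial in $\tau$. Hence $\rho$ is rational, with denominator positive on $[-1,1]$, and it is smooth near that interval.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/5,3/5]$ and vanishes outside $[-4/5,4/5]$. With two families of independent fair signs $\chi^0,\chi^1$, put
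$$Z(\tau)=\sum_{r=0}^1\sum_b\chi^r_b\,\psi(\tau/w-2b-r),\qquad|\tau|\le2.$$
Only $O(1/w)$ signs are involved. For $x\in\mathbb B$, define the integer label $b_r(x)$ by
$$o_r(x):=x_1/w-2b_r(x)-r\in[-1,1).$$
Exactly one $r$ has $o_r(x)\in[-1/2,1/2)$. For that $r$, write
$$\zeta=\chi^r_{b_r(x)},\qquad\zeta'=\chi^{1-r}_{b_{1-r}(x)},\qquad o'=o_{1-r}(x).$$

For $0\le\varepsilon\le cw^\beta$, define
$$\theta_\varepsilon=\frac{\mathbf e_1+\varepsilon\mathbf e_2}{\sqrt{1+\varepsilon^2}},\qquad\mu(x)=\mu_0(x)(1+\kappa\zeta\tilde x),\qquad H(\tau)=\Gamma_\varepsilon\big(\sqrt{1+\varepsilon^2}\,\tau\big),$$
$$\Gamma_\varepsilon(\tau)=H_0(\tau)-\varepsilon H_0'(\tau)\big[\rho(\tau)+Z(\tau)/\kappa\big].$$

Since $\zeta$ depends on $x$ only through $x_1$, the function $\mu$ is a density with the same $x_1$-marginal as $\mu_0$. It satisfies Assumption 2 for small $\kappa$. For $j\le\ell+1$, the $j$th derivative of $H-H_0$ is $O(\varepsilon w^{-j})$. Its Hölder seminorm of order $\beta$ is therefore $O(\varepsilon w^{-\beta})$. For small $c$, the function $H$ satisfies Assumption 3 and stays bounded away from $0$ and $1$. It is realized by a noise distribution, with the remaining mass placed outside $[C_i-1,C_i+1]$.

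For $\nu=2$, give all sensors the same signs. For $\nu=1$, give them independent copies.

**Step 2: cancellation in the score.** Put $y=1-2s$ and $\tau=x_1+\varepsilon x_2$. Relative to the product of the law $\mu_0$ and a fair sign, one sample $(x,y)$ has density
$$p_\varepsilon=(1+\kappa\zeta\tilde x)\big(1+y(2\Gamma_\varepsilon(\tau)-1)\big).$$
It satisfies $c_0\le p_\varepsilon\le3$ for a constant $c_0\in(0,1)$.

We may assume $\varepsilon\le w/10$. Then $Z(\tau)=\zeta+\zeta'\psi(o'+\varepsilon x_2/w)$. The function $\tilde\psi=\partial_\varepsilon[\varepsilon\psi(o'+\varepsilon x_2/w)]$ is bounded, and
$$\frac d{d\varepsilon}\Gamma_\varepsilon(x_1+\varepsilon x_2)=H_0'(\tau)\big[\tilde x-\zeta/\kappa-\zeta'\tilde\psi/\kappa\big]+O(\varepsilon).$$
Now use the identity
$$(1+\kappa\zeta\tilde x)(\tilde x-\zeta/\kappa)=\zeta(\kappa\tilde x^2-1/\kappa).$$
It shows that every leading term of $\partial_\varepsilon p_\varepsilon$ contains a hidden sign:
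$$\partial_\varepsilon p_\varepsilon=2yH_0'(\tau)\Big[\zeta\Big(\kappa\tilde x^2-\frac1\kappa\Big)-\zeta'\frac{\tilde\psi(1+\kappa\zeta\tilde x)}\kappa\Big]+y\Delta=y\sum_{r=0}^1\chi^r_{b_r(x)}g_r+y\Delta.\tag{15}$$
Here $|g_r|\le\bar g$ for a constant $\bar g$, and $g_r$ depends only on $x$, $\varepsilon$ and the other family $\chi^{1-r}$. The remainder satisfies $|\Delta|\le C\varepsilon$ and does not depend on $y$.

Fix $U$ in (3). Let $P_\varepsilon$ be the law of $S_k$, averaged over the signs. Its support does not depend on $\varepsilon$. Differentiating under the integral, its Fisher information is
$$\mathcal I(\varepsilon)=\sum_\sigma\frac{(\partial_\varepsilon P_\varepsilon(\sigma))^2}{P_\varepsilon(\sigma)}=\|\mathbb E[T_0+T_1+T_\Delta\mid S_k]\|_2^2,$$
where $T_r$ and $T_\Delta$ are the sums of $y\chi^r_{b_r(x)}g_r/p_\varepsilon$ and $y\Delta/p_\varepsilon$ over all $mk$ samples. Given the signs, each sum has independent centered terms. Thus
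$$\mathcal I(\varepsilon)\le Cmk,\qquad\|T_\Delta\|_2^2\le Cmk\varepsilon^2.\tag{16}$$

**Step 3: reduction to a labelled stream.** Fix $\varepsilon$ and $r$, and condition on $\chi^{1-r}$. The law of $b_r(x)$ does not depend on the signs, and its atoms are at most $Cw$. Given its label $b$, a sample depends on $\chi^r$ only through $\chi^r_b$.

Take a labelled stream with this label law and hidden signs $\chi^r$. For $\nu=1$, the sensors use disjoint label sets. In both cases we may take
$$q=Cm^{\nu-1}w,\qquad K\le Cm/w\le Ck^2.$$
From each stream entry $(a,\chi^r_a,b,\xi)$, generate a sample with fresh randomness as follows.

- With probability $1-c_0$, draw from the density $(p_\varepsilon-c_0)/(1-c_0)$ conditioned on the label being $a$. This needs only $a$ and $\chi^r_a$.
- With probability $c_0$, draw $x$ from $\mu_0$ conditioned on the label being $b$. Let $y$ be $\xi$ times a fresh sign with mean $g_r/\bar g$.

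Given the hidden signs, the generated samples are independent with density $p_\varepsilon$. The algorithm run on them is a machine for the labelled stream, with $M'=mM$.

If each $\xi$ had conditional mean $\eta\chi^r_b$ instead of zero, the generated density would be
$$p_\varepsilon+\eta(c_0/\bar g)\,y\chi^r_{b_r(x)}g_r.$$
Differentiate $\mathbb P(S_k=\sigma)$ at $\eta=0$, once in the stream representation and once in the sample representation. This gives
$$\mathbb E[TI_{\{S_k=\sigma\}}]=(c_0/\bar g)\,\mathbb E[T_rI_{\{S_k=\sigma\}}].$$
Apply Lemma 4.1, and remove the conditioning on $\chi^{1-r}$ by Jensen's inequality. Since $kw\ge1$,
$$\|\mathbb E[T_r\mid S_k]\|_2^2\le Cm^\nu kMw\ln^2k.\tag{17}$$

**Step 4: the error bound.** If $w=(mk)^{-1/(2\beta)}$, then (16) gives $\mathcal I(\varepsilon)\le Cw^{-2\beta}$. Otherwise,
$$m^\nu kMw\ln^2k=w^{-2\beta},\qquad mk\,w^{4\beta}\le(mk)^{1-2\varrho}\le1,$$
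and (16)–(17) give the same bound. In both cases it is uniform over $0\le\varepsilon\le cw^\beta$ and over $U$.

Choose $\varepsilon_1=c'w^\beta$ with $c'$ small. Regarding $\sqrt{P_\varepsilon}$ as a Euclidean vector,
$$\mathrm{TV}(P_0,P_{\varepsilon_1})\le\big\|\sqrt{P_0}-\sqrt{P_{\varepsilon_1}}\big\|\le\frac12\int_0^{\varepsilon_1}\sqrt{\mathcal I(\varepsilon)}\,d\varepsilon\le\frac12.$$
The two sign-averaged risks therefore sum to at least
$$\tfrac12\|\theta_{\varepsilon_1}-\theta_0\|^2\sum_\sigma\min\{P_0(\sigma),P_{\varepsilon_1}(\sigma)\}\ge cw^{2\beta}.$$
After averaging over $U$, some perturbed system has risk at least $cw^{2\beta}$. By the definition of $w$, this is the claimed bound. ∎

### 5.4 Proof of Theorem 4.2

Initialization and sampling take at most $3k/4$ steps. The additional communication takes $O(m^2\ln^4k)\le k/4$ steps. At most $k$ bits are sent, so by Lemma 5.3 the run agrees with the error-free run except with probability $k^{-2}$, for large $k$. The loss is bounded, so it suffices to analyze the error-free run.

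**Initialization.** Fix $\alpha$ as in Lemma 4.2. In each set of the partition, the conditional probability of $s=0$ is within $\bar f\delta$ of $H_1(\theta^Tx)$ for every point $x$ of that set. Except with probability exponentially small in $k$, all empirical frequencies are within $\bar f\delta$ of these probabilities.

Let $x^*$ be the selected representative. Comparison with the set containing $\theta$ gives $H_1(\theta^Tx^*)\ge H_1(1)-4\bar f\delta$. For small $\delta$, it follows that
$$u^T\theta\ge\theta^Tx^*\ge1-4\bar f\delta/\underline f\ge(1+\alpha^2)^{-1/2},$$
which means $\vartheta\in\Omega$. We condition on this event.

**Number of groups.** The projection $v_{j-1}^T\phi$ has density at least $c$ on $[-1/2,1/2]$. Given the past of the stage, sensors capture samples independently across sensors and rounds, each time with probability at least $c\min\{1,DB'w\}$.

We have $k_j\ge c\lambda^{J-j}k\ge ck^{3/4}\ge D$. By (4), the expected number of captures in stage $j$ is at least
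$$c\,\frac{k_j}k\min\Big\{\frac{mk}D,\,m^\nu kBw\Big\}\ge c\lambda^{J-j}w^{-2\beta}.$$
By (12), the right side is at least $ck^{5/12}$ and also at least $ck^{1/12}/w$. At most $(\ell+1)m/w$ samples remain in unfinished groups, and $m\le k^{1/20}$. Chernoff's inequality now gives
$$N_j\ge c\lambda^{J-j}w^{-2\beta}\tag{18}$$
except with probability $k^{-2}$.

**Recursion.** Given $\mathcal T_j$, the products $XY$ of different groups are bounded and independent. Their average has conditional variance at most $C/N_j$. Put $V_j=\mathbb E\|v_j-\vartheta\|^2$. The projection in (5) is nonexpansive, so Lemma 4.2, (12) and (18) give
$$V_j\le(1-2c\gamma+C\gamma^2)V_{j-1}+C\lambda^{-(J-j)}w^{2\beta}.$$
Choose $\gamma$ and then $c_1>0$ so that the first coefficient is at most $e^{-c_1}$. Since $e^{-c_1J}\le k^{-2}$ and $e^{-c_1}/\lambda<1$, summation yields $V_J\le Cw^{2\beta}$.

Both $v_J$ and $\vartheta$ have norm at least one, so normalizing them does not increase their distance. The risk is thus at most $Cw^{2\beta}$. Substituting (4) proves both bounds. ∎

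**Remark 5.1.** The lower bound needs the regressor density to be unknown as well. If $\mu_i$ is known, use each sample with $|\tau|\le1/2$ alone, with $X=\phi-\mathbb E[\phi\mid\tau]$ and $Y=1-s$. Then
$$e^T\mathbb E[XY\mid\tau]\ge\tfrac12\underline f\operatorname{Var}(e^T\phi\mid\tau),\qquad\|\mathbb E[XY\mid\tau]\|\le2\bar f\|e\|.$$
The same recursion, now with $N_j\ge cmk_j$, gives error $O(1/(mk))$ with $O(\ln k)$ bits.

### 5.5 Proof of Theorem 4.3

Give the homogeneous systems the metric
$$\|\theta-\theta'\|+\|\mu-\mu'\|_{L^1}+\|H-H'\|_\infty.$$
This space is complete, because the constraints are preserved under limits. For the Hölder constraint this follows from the Arzelà–Ascoli theorem.

Regular systems are dense. Indeed, mixing $(\mu,H)$ with the reference system creates positive margins. One can then dilate slightly, mollify, approximate by polynomials (in $C^{\ell+1}$ for $H$), and renormalize the density.

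For fixed $k$, the law of the data is continuous in total variation, so the risk is continuous. Hence the sets
$$\mathcal A_j=\big\{\text{systems with risk at most }j(kM_k\ln^3k)^{-\varrho}\text{ for all }k\ge3\big\}$$
are closed. If the theorem fails, they cover the space. By Baire's theorem, some $\mathcal A_j$ then contains a ball centered at a regular system.

Apply Section 5.3 to this system with $\nu=2$. The perturbed systems are homogeneous and lie within distance $2\kappa+O(w^\beta)$ of it, where $w\to0$. For small fixed $\kappa$ and all large $k$, they belong to $\mathcal A_j$. Yet one of them has risk at least $c(m^2kM_k\ln^2k)^{-\varrho}$, with $c$ independent of $k$. This contradicts the definition of $\mathcal A_j$ as $k\to\infty$. ∎

## 6 Example

The table evaluates Theorems 4.1–4.2, omitting logarithmic factors. The gains compare $m\le k^{1/20}$ sensors with one sensor, all having polylogarithmic memory.

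| | $\beta=1$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|
| Best error of one sensor with polylogarithmic memory | $k^{-2/3}$ | $k^{-4/5}$ | $k^{-6/7}$ |
| Bits one sensor needs for error $O(1/k)$ | $k^{1/2}$ | $k^{1/4}$ | $k^{1/6}$ |
| Gain with separate noise distributions | $m^{2/3}$ | $m^{4/5}$ | $m^{6/7}$ |
| Gain with identical devices | $m^{4/3}$ | $m^{8/5}$ | $m^{12/7}$ |

Smoother noise reduces the memory requirement, but it remains polynomial for every finite $\beta$.

## 7 Conclusion

When the noise and regressor distributions are both unknown, memory limits the accuracy of a network of binary sensors. Under Assumptions 1–4 and in the stated parameter ranges, this paper determines that limit up to logarithmic factors. Noisy one-bit communication over Markovian switching digraphs attains it, and unlimited communication improves it by at most those factors.

The lower bounds extend to every larger model class, including classes with feedback regressors and cooperative excitation. The upper bounds are proved only for independent regressors that excite all directions at each sensor. Matching bounds for the larger classes, the effect of smooth regressor densities, and the exact logarithmic factors remain open.
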